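# Differential Privacy on Dynamic Data with Optimal Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu and Yi showed that any differentially private mechanism for linear queries on static data can be adapted to insertions and deletions, with an error that follows the current size of the dataset and loses polylogarithmic factors. We determine the cost of such a conversion. After $N$ updates, our mechanism has the error of a *single* static release of the current dataset with budget $\varepsilon/\log^2N$, up to constants and additive polylogarithmic terms. Earlier constructions add up $\log^2N$ releases, each with budget at most $\varepsilon/\log^3N$. Under concentrated differential privacy, our exponent drops from $2$ to $3/2$. We prove that both exponents are optimal.

**Keywords:** differential privacy, continual release, linear queries, dynamization

## 1 Introduction

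### 1.1 Linear Queries on Static Data

A dataset is a finite multiset $D$ over a domain $\mathcal X$. Set operations respect multiplicities, and $cD$ contains $c$ copies of each item of $D$. Two datasets are neighbors if one has exactly one additional item.

**Definition 1** ([1, 2]). A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal M(D)\in Y]\le e^\varepsilon\Pr[\mathcal M(D')\in Y]+\delta$ for all neighbors $D,D'$ and events $Y$. We write $\varepsilon$-DP when $\delta=0$. It is *$\rho$-zCDP* if, for every $\gamma>1$, the Rényi divergence of order $\gamma$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $\rho\gamma$.

A linear query $f:\mathcal X\to[0,1]$ has value $f(D)=\sum_{x\in D}f(x)$. A mechanism for a class $\mathcal Q$ provides an estimate $\mathcal M_f(D)$ for each $f\in\mathcal Q$. Its error is $\max_{f\in\mathcal Q}|\mathcal M_f(D)-f(D)|$.

We use the static mechanism only through the following guarantee. Given $(\varepsilon,\delta,\beta,n)$, it is $(\varepsilon,\delta)$-DP on all datasets. On datasets of size at most $n$, its error is at most $\alpha(\varepsilon,\delta,\beta,n)$ with probability at least $1-\beta$. The function $\alpha$ is known and positive. It is non-increasing in its first three arguments and non-decreasing in $n$.

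For arbitrary queries, private multiplicative weights gives $\alpha=\tilde O(\sqrt{n/\varepsilon})$ when $\delta>0$ [3]. Fitzsimons [4] recently obtained this rate for $\delta=0$.

### 1.2 Linear Queries on Fully-Dynamic Streams

We work in the model of Qiu and Yi [8]. A stream is fixed in advance and may be infinite. Each step inserts an item, deletes an item that is present, or is idle. After $t$ steps, the dataset is $D_t$, its size is $n_t$, and there have been $N_t$ updates. Neighboring streams differ in one step, which is idle in one of them. The mechanism answers $\mathcal Q$ after every step, and each finite prefix of its output must be private.

The binary tree mechanism [5, 6] handles insertions, and private partitioning [7] improves it on sparse streams. Running it separately on insertions and on deletions gives an error governed by $N_t$, which can be far larger than $n_t$.

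The main theorem of [8] obtains an error governed by $n_t$. It adds up about $\log^2N_t$ static releases, each with budget about $\varepsilon/\log^5N_t$. A later version appeared as [9]. Cohen et al. [10, Appendix A] present that construction for a horizon $T$, with $O(\log^2T)$ releases of budget $\Theta(\varepsilon/\log^3T)$.

| Construction | General error bound | Loss when $\alpha\propto\sqrt{n/\varepsilon}$ |
|---|---|---|
| [5, 6] | $\ell\cdot\alpha(\varepsilon/\ell,\,N_t)$ | grows with $\sqrt{N_t/n_t}$ |
| [8] | $\ell^2\cdot\alpha(\varepsilon/\ell^5,\,n_t)$ | $\ell^{4.5}$ |
| [9], as presented in [10] | $\ell^2\cdot\alpha(\varepsilon/\ell^3,\,n_t)$ | $\ell^{3.5}$ |
| **New** | $\alpha(\varepsilon/\ell^2,\,n_t)$ | $\ell$ |
| **New**, zCDP with $\varepsilon=\sqrt{2\rho}$ | $\alpha(\varepsilon/\ell^{1.5},\,n_t)$ | $\ell^{0.75}$ |

*Table 1. Here $\ell$ is the logarithm of the number of updates or of the horizon. We omit constants, $\delta$, $\beta$, and polylogarithmic terms added to the error or to $n_t$. A sum of $k$ releases is charged $k\alpha$. In favorable cases $\sqrt k\,\alpha$ suffices, which saves one factor $\ell$ in the second and third rows.*

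Our main result, Theorem 10, gives the last two rows of Table 1. It holds for every query class and for pure DP, and it needs no bound on the stream length or the dataset size. The polylogarithmic term that we add to $n_t$ is larger than the one stated in [8], and we have not optimized it.

### 1.3 Limits of General Constructions

Theorem 13 shows that no bound of the form $K\cdot\alpha(\varepsilon/K')+\operatorname{polylog}$ with $KK'=o(\ell^2)$ holds for all query classes. For zCDP, the threshold is $\ell^{3/2}$.

Bairaktari, Dahl and Larsen [11] and Harrison and Leeman [12] proved an $\Omega(\log^2T/\varepsilon)$ bound on the maximum error of a single counter over all times. That bound could be absorbed by an additive term, and it is false for the error at a single time. We build on their method to obtain a multiplicative loss that holds even at a single time.

This optimality concerns the general reduction, and particular classes can do better. For arbitrary queries with guarantees over all times, we leave the factor in front of $\sqrt{n/\varepsilon}$ between $\ell^{3/4}$ and $\ell$.

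## 2 Existing Tools and Constructions

### 2.1 Composition and Group Privacy

We use the following facts [1, 2, 14].

- Under adaptive composition, the parameters $(\varepsilon,\delta)$ add, and so do the parameters $\rho$.
- For inputs at distance $w$, $(\varepsilon,\delta)$-DP gives $(w\varepsilon,we^{w\varepsilon}\delta)$-DP, and $\rho$-zCDP gives $w^2\rho$-zCDP.
- Every $\varepsilon$-DP mechanism is $(\varepsilon^2/2)$-zCDP.

The *sparse vector technique* (SVT) with budget $\eta$ draws $Z\sim\operatorname{Lap}(2/\eta)$ and then receives values $g_1,g_2,\dots$. It *fires* and stops at the first $i$ with $g_i+\operatorname{Lap}(4/\eta)>Z$. Changing each $g_i$ by at most $1$ changes the probability of any answer sequence by a factor of at most $e^\eta$ [1].

The next lemma applies the exponential mechanism [15] with a private base measure.

**Lemma 2.** An $\eta$-DP mechanism with error at most $a$ with probability $1/2$ yields a $4\eta$-DP mechanism with error at most $a+\frac1\eta\ln\frac2\beta$ with probability $1-\beta$.

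*Proof.* Reweight each output by $e^{-\eta\cdot\text{error}}$ and normalize. The error has sensitivity $1$, so the reweighted measure and its total mass each change by a factor of at most $e^{2\eta}$ between neighbors. The total mass is at least $e^{-\eta a}/2$, while outputs of error above $a+z$ have mass at most $e^{-\eta(a+z)}$. ∎

### 2.2 Dynamization with Deletions

In the spirit of the logarithmic method [16], Qiu and Yi group items by insertion time and rebuild a group when half of it has been deleted. Each group has its own tree of deletions. The budget is therefore divided over groups, rebuilds and tree levels.

We keep their grouping and their halving rule, and make three changes.

1. All groups share one chain of deletion sets.
2. A small set is replicated $q$ times before release. This standard scaling trick divides the error by $q$ and multiplies the privacy cost by $q$. The costs of successive rebuilds then form a geometric series.
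3. When a group is rebuilt, all younger groups are merged. We limit the replication of the merged group so that its costs are also geometric.

## 3 New Algorithm for Fully-Dynamic Streams

Fix $0<\varepsilon\le1$ and $0<\beta\le1/2$. The letter $C$ denotes sufficiently large absolute constants.

### 3.1 Rounds, Epochs and Caps

We first remove idle time by a variant of private partitioning [7, 8]. Let $\theta_t=\lceil\frac C\varepsilon\ln\frac{2t}\beta\rceil$. At time $t$, an SVT with budget $\varepsilon/2$ receives the number of updates in the open segment minus $2\theta_t$. When it fires, we close the segment and start a new SVT at the next step.

A segment closed at time $t$ generates $4\theta_t$ *rounds*. Round $r$ has a dataset $B_r$, with $B_0=\emptyset$. The last of the new rounds has dataset $D_t$, and the others repeat the previous dataset.

**Lemma 3.** The segment boundaries are $(\varepsilon/2)$-DP. With probability at least $1-\beta/4$, we have $|B_r|\le r$ for all $r$, and at every time $t$ there have been at most $4N_t$ rounds and the open segment has at most $3\theta_t$ updates.

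*Proof.* The probability of given boundaries is a product with one factor per SVT, and an update affects only one factor.

With probability at least $1-\beta/4$, every noise drawn at any time $t$ has magnitude at most $\theta_t/2$. An open segment then has at most $3\theta_t$ updates, and a segment closed at time $t$ has between $\theta_t$ and $4\theta_t$. Summing over segments gives the other claims. ∎

For fixed boundaries, neighboring streams give identical rounds or, after ordering the pair, rounds that satisfy
$$B'_r=B_r\quad(r<u),\qquad B'_r=B_r+\{x\}\quad(r\ge u)\tag{1}$$
for some round $u$ and item $x$.

**Epochs.** For $L=2,4,8,\dots$, *epoch $L$* consists of the rounds $2^{L/2}\le r<2^L$. Round $1$ is empty and is skipped. Put
$$\varepsilon_L=\frac{\varepsilon}{64L^2},\quad \delta_L=\frac{\delta}{64L^2},\quad \beta_L=\frac{\beta}{16L^2},\quad \Delta_L=\left\lceil\frac{C(L+\ln(1/\beta))}{\varepsilon_L}\right\rceil,$$
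and write $\alpha_L(s)=\alpha(\varepsilon_L,\delta_L,\beta_L,s)$.

**Size estimates.** We track $|B_r|$ by a binary tree counter. Let $2^{\nu(r)}$ be the largest power of two dividing $r$, and let $r^-=r-2^{\nu(r)}$. In round $r$ of epoch $L$, publish $|B_r|-|B_{r^-}|+\operatorname{Lap}(1/\varepsilon_L)$. Let $\tilde n_r$ be $\Delta_L/2$ plus the sum of the at most $L$ values published in rounds $r,r^-,(r^-)^-,\dots$.

**Caps.** Group the *candidates* $2^i\Delta_L$, $0\le i\le L$, by the value of $\lfloor\log_2\alpha_L(\cdot)\rfloor$. The largest candidate of each group is a *cap*. Let $s(r)$ be the smallest cap that is at least $\tilde n_r$, or the largest cap if there is none.

Distinct caps have their $\alpha_L$-values in distinct dyadic ranges. Hence, if $s^*$ is a candidate in the group of $s(r)$,
$$\sum_{\text{caps }s\le s(r)}\alpha_L(s)\le4\alpha_L(s^*).\tag{2}$$

### 3.2 A Stack of Frames

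For $a\le b$, let
$$F(a,b)=B_a\cap B_{a+1}\cap\dots\cap B_b.$$
This multiset grows with $a$ and shrinks with $b$, and $F(r,r)=B_r$. Using it avoids having to pair deletions with insertions of equal items.

**Lemma 4.** Under (1), $F'(a,b)=F(a,b)+\phi(a,b)\{x\}$, where $\phi\in\{0,1\}$ is non-decreasing in both arguments. Moreover, $\phi=0$ for $b<u$ and $\phi=1$ for $a\ge u$.

*Proof.* Let $h_r$ be the multiplicity of $x$ in $B_r$. Its minimum over $[a,b]$ increases exactly when
$$\min_{r\in[a,b],\,r\ge u}h_r<\min_{r\in[a,b],\,r<u}h_r,$$
where $\min\emptyset=\infty$. This fails for $b<u$ and holds for $a\ge u$. For $a<u\le b$, the left side is non-increasing in $b$ and the right side is non-decreasing in $a$. ∎

#### 3.2.1 Building the Stack

Fix an epoch $L$, and let $\tau=2^{L/2}$. We maintain a stack of *frames* $0,1,\dots,k$, numbered from the bottom. Frame $j$ has two rounds $a_j\le b_j$, a cap $s_j$, a *weight* $q_j$ and a *limit* $\bar q_j$. The last two are powers of two with $q_j\le\bar q_j\le L$.

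A frame is *watched* if $q_j<\bar q_j$. A watched frame has a private test, given in Section 3.3. Frame $0$ is the *base*, and it always has $a_0=\tau$ and $q_0=\bar q_0=1$.

Let $\operatorname{rk}(a,b)=\max_{a<r\le b}\nu(r)$. The *rank* of frame $j\ge1$ is $\operatorname{rk}(a_{j-1},a_j)\in\{0,\dots,L-1\}$. Frame $j\ge1$ is *expired* in round $r$ if $s_j>s(r)$, or if $s_j=s(r)$ and $\operatorname{rk}(a_{j-1},r)$ exceeds its rank.

> **Algorithm 1: round $r$ of epoch $L$, with $s=s(r)$**
>
> 1. If $r=\tau$, reset the stack to a base with $(b_0,s_0)=(\tau,s)$, and end the round.
> 2. If $s_0>s$, pop all frames above the base, and rewrite the base with $(b_0,s_0)=(r,s)$.
> 3. Pop the lowest expired frame, if any, and all frames above it.
> 4. Call the remaining frames $j\ge1$ of cap $s$ *active*. Test the watched active frames from the bottom up. At the first frame $j$ whose test fires, stop testing, pop all frames above $j$, and rewrite $j$ with $b_j\gets r$ and $q_j\gets2q_j$.
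> 5. Let $j$ be the top frame. Push a frame with $a=b=r$, cap $s$ and weight $1$. Its limit is $q_j$ if frame $j$ is watched and has cap $s$, and $L$ otherwise.

Several properties follow directly from the algorithm. Going up the stack, the $a_j$ increase, while the $b_j$ and $s_j$ do not decrease. We always have $s_j=s(b_j)$. While a frame is on the stack, nothing below it changes.

**Lemma 5.** If frame $j$ is active in round $r$, its rank exceeds $\operatorname{rk}(a_j,r)$. Consequently, the non-base frames of a given cap have strictly decreasing ranks going up, and there are at most $L$ of them.

*Proof.* Since $j$ has not expired, its rank is at least $\operatorname{rk}(a_j,r)$. Equality would make the maximum of $\nu$ on $(a_{j-1},r]$ occur twice. This is impossible, because between two integers with equal $\nu$ lies one with larger $\nu$. The second claim follows because a frame pushed onto $j$ in round $r$ has rank $\operatorname{rk}(a_j,r)$. ∎

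#### 3.2.2 Querying the Stack

Let $P_0=F(a_0,b_0)$, and for $j\ge1$ define the multisets
$$P_j=F(a_j,b_j)-F(a_{j-1},b_j),\qquad R_j=F(a_{j-1},b_{j-1})-F(a_{j-1},b_j).$$
As vectors of multiplicities, they satisfy
$$P_j-R_j=F(a_j,b_j)-F(a_{j-1},b_{j-1}).\tag{3}$$
After round $r$, the top frame has $a_k=b_k=r$. Telescoping gives
$$f(B_r)=\sum_{j\ge0}f(P_j)-\sum_{j\ge1}f(R_j).$$

### 3.3 Mechanism at Each Frame

Each time frame $j$ is created or rewritten, we do the following. Every call to $\mathcal M$ uses fresh randomness and parameters $(\varepsilon_L,\delta_L,\beta_L,s_j)$.

- Publish $\mathcal M(q_jP_j)$.
- If $j\ge1$, publish $z_j=|R_j|+\operatorname{Lap}\big(\frac1{q_j\varepsilon_L}\big)+\frac{s_j}{8q_j}$. Let $c_j$ be the largest integer in $[1,q_j]$ with $c_jz_j\le s_j$, or $1$ if there is none. Publish $\mathcal M(c_jR_j)$.
- If the frame is watched, start a new SVT with budget $q_j\varepsilon_L$.

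To test frame $j$ in round $r$, feed its SVT the value $\frac{3s_j}{8q_j}-\lambda_j(r)$ and publish the answer, where
$$\lambda_j(r)=|F(a_j,r)|-|F(a_{j-1},r)|.$$

At any time, we answer $f$ from the stack of the latest round by
$$\sum_{j\ge0}\frac{\mathcal M_f(q_jP_j)}{q_j}-\sum_{j\ge1}\frac{\mathcal M_f(c_jR_j)}{c_j}.\tag{4}$$
Before the first segment closes, we answer $0$.

The *control transcript* consists of the counter values, the numbers $z_j$ and the test answers. It determines the history of the stack and every $c_j$. It does not depend on any output of $\mathcal M$.

### 3.4 Privacy

Fix a control transcript and an epoch $L$. A *version* is the state of a non-base frame from one write until it is rewritten or popped.

A *thread* is a sequence of versions in which each version $v$ is followed by a version $v'$ of one of three kinds:

- **Rewrite:** $v$ is rewritten as $v'$.
- **Merge:** $v$ is popped, and $v'$ is pushed in the same round.
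- **Descent:** $v$ is on the stack at the start of a round, and $v'$ lies below $v$ and is active in that round.

**Lemma 6.** The weights along a thread sum to at most $8L^2$.

*Proof.* Label each version by its cap and rank. A rewrite preserves the label. A descent does not increase the cap, and it strictly increases the rank by Lemma 5.

Consider a merge in round $r$, with $v$ at position $i$. Let $i'\le i$ be the lowest position popped in that round. All popped frames have cap at least $s(r)$. The new frame has cap $s(r)$ and rank $\operatorname{rk}(a_{i'-1},r)$, which is at least the rank of every popped frame.

Thus caps never increase along a thread and ranks never decrease. With at most $L+1$ caps and $L$ ranks, the thread splits into at most $2L$ runs of constant label. We show that each run has weight at most $4L$.

Suppose the merge above preserves the label. Then $s_{i'}=s_i=s(r)$, and Lemma 5 forces $i'=i$. The rank is unchanged, so frame $i$ has not expired. As it is the lowest popped frame and has cap $s(r)$, it was popped in Step 4, because frame $i-1$ fired.

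A run therefore stays at one position $i$, and the firings of frame $i-1$ divide it into stretches. Within a stretch, the limit $\bar q$ is fixed and the weight doubles at each step, so the total is below $2\bar q$.

In every stretch but the last, frame $i-1$ is watched and has the same cap as frame $i$. Hence $\bar q=q_{i-1}\le L/2$, and $q_{i-1}$ doubles between stretches. In the last stretch, $\bar q\le L$. The run has weight at most $2(1+2+\dots+L/2)+2L\le4L$. ∎

Now fix neighboring rounds as in (1). A version is *set-affected* if $P_j$ or $R_j$ differs between the two inputs. It is *test-affected* if some value fed to its SVT differs.

**Lemma 7.** At most one epoch has affected versions. Its set-affected versions lie on one thread, and its test-affected versions lie on one thread. In a set-affected version, only one of $P_j,R_j$ changes, and by one item. Test values change by at most $1$.

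*Proof.* If $u\le\tau$ or $u\ge2^L$, then $\phi$ is constant on the pairs used in the epoch, and no version is affected. So assume $\tau<u<2^L$.

*Sets.* By Lemma 4,
$$\phi(a_{j-1},b_{j-1})\le\phi(a_{j-1},b_j)\le\phi(a_j,b_j).$$
A version is set-affected exactly when the first value is $0$ and the last is $1$. In that case exactly one of the two sets changes, by one item.

After each round $r\ge u$, call the lowest frame with $\phi(a_j,b_j)=1$ *critical*. Every set-affected version is critical after the round in which it is written. Once the base is critical, it remains so for the rest of the epoch.

A critical frame remains critical if it is left alone or rewritten. If it is popped, the next critical frame is the base, the pushed frame, or the frame rewritten in Step 4. The second case is a merge, and the third is a descent followed by a rewrite. So the critical versions lie on one thread.

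*Tests.* The value $\lambda_j(r)$ changes exactly when $\phi(a_{j-1},r)=0$ and $\phi(a_j,r)=1$, and then by $1$. This holds for at most one frame in each round.

At the first affected test, mark the tested frame, and let the mark follow rewrites and merges. Neither operation decreases the value $a_i$ of the marked frame $i$, so $\phi(a_i,r)=1$ continues to hold. A later affected test, at frame $j$ in round $r$, has $\phi(a_{j-1},r)=0$. Thus $j\le i$, where $i$ is the frame marked at the start of that round. If $j<i$, move the mark to $j$ by a descent, which preserves the invariant. The mark traces a thread through all test-affected versions. ∎

**Lemma 8.** The complete mechanism is $(\varepsilon,\delta)$-DP.

*Proof.* Fix the segment boundaries. The density of a finite control transcript is a product with one factor for each Laplace release and each SVT. The transcript determines which quantity each of them reads, so we can compare the two inputs factor by factor.

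The counter value in round $r$ changes only if $r^-<u\le r$. This happens for at most one $r$ per value of $\nu(r)$, hence at most $L$ times in epoch $L$. Since $L$ ranges over powers of two, the counter costs at most $\sum_LL\varepsilon_L=\varepsilon/64$.

By Lemmas 6 and 7, the numbers $z_j$ cost at most $8L^2\varepsilon_L=8\varepsilon/64$, and so do the tests. The control transcript is therefore $(17\varepsilon/64)$-DP.

Given the control transcript, the calls to $\mathcal M$ are independent. In epoch $L$, the base is written at most $L+1$ times, and each of its inputs changes by at most one item. The inputs of all other calls change by at most $8L^2$ items in total, within one epoch, and by at most $L$ items per call.

Since $\sum_L(L+1)/L^2\le2$, group privacy and composition bound the cost of the calls by $(10\varepsilon/64,20\delta/64)$. Adding $\varepsilon/2$ for the boundaries completes the proof. ∎

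### 3.5 Accuracy

Fix boundaries satisfying Lemma 3. Call the control transcript *good* if, in every epoch $L$:

- **(G1)** $|B_r|\le\tilde n_r\le|B_r|+\Delta_L$ for every round.
- **(G2)** $|R_j|\le z_j\le|R_j|+s_j/(4q_j)$ for every version.
- **(G3)** Every test that fires has $\lambda_j(r)\le s_j/(2q_j)$, and every test that does not fire has $\lambda_j(r)\ge s_j/(4q_j)$.

The noise $X$ in $\tilde n_r$ is a sum of at most $L$ independent Laplace variables of scale at most $1/\varepsilon_L$. Hence $\mathbb E\,e^{\varepsilon_L|X|/2}\le2^L$, and (G1) fails in a given round with probability at most $2^Le^{-\varepsilon_L\Delta_L/4}$.

Conditions (G2) and (G3) hold if each noise drawn for a frame of weight $q$ has magnitude at most $\Delta_L/(16q)$. A round draws at most $L+4$ such noises, and each violates this bound with probability at most $e^{-\varepsilon_L\Delta_L/64}$. By a union bound over rounds and epochs, the transcript is good with probability at least $1-\beta/4$.

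**Lemma 9.** For a good transcript, every call to $\mathcal M$ respects its size bound. After each round, for each cap $s$,
$$\sum_{j\ge0:\,s_j=s}\frac1{q_j}+\sum_{j\ge1:\,s_j=s}\frac1{c_j}\le50.$$

*Proof.* **Sizes.** By (G1) and $|B_r|\le r$, we have $|B_r|\le s(r)$. A frame of weight $1$ has $|P_j|\le|B_{b_j}|\le s_j$. A frame rewritten in Step 4 has $|P_j|=\lambda_j(r)$, so (G3) gives $q_j|P_j|\le s_j$ for its doubled weight.

Also, $|R_j|\le|B_{b_{j-1}}|\le s_{j-1}\le s_j$. Together with (G2), this gives $c_j|R_j|\le s_j$.

**The first sum.** Suppose some frame has cap $s$, and let $r'$ be the latest round with $s(r')=s$. All later rounds had larger caps, since a smaller cap would have left no frame of cap $s$. Those rounds did not change the frames of cap $s$, so we may examine the stack after round $r'$.

The base and the top two frames contribute at most $3$. Every other frame of cap $s$ falls into one of three classes.

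- *Watched frames.* Each was tested in round $r'$ and did not fire, so $1/q_j\le4\lambda_j(r')/s$. The values $\lambda_j(r')$ sum to at most $|B_{r'}|\le s$. These frames contribute at most $4$.
- *Frames with $q_j=\bar q_j=L$.* By Lemma 5, they contribute at most $1$.
- *Frames with $q_j=\bar q_j<L$.* Each lies directly above a frame of the first class with the same weight. They contribute at most $4$.

The first sum is thus at most $12$, and $\sum_{s_j=s}|P_j|\le12s$.

**The second sum.** If $c_j<q_j$, then $2c_jz_j\ge(c_j+1)z_j>s$. With (G2), this shows that in all cases
$$\frac1{c_j}\le\frac1{q_j}+\frac{2|R_j|}{s}.$$
The non-base frames of cap $s$ are consecutive, starting at some position $i$. Summing (3) over them gives
$$\sum|R_j|\le\sum|P_j|+|F(a_{i-1},b_{i-1})|\le13s.$$
The second sum is therefore at most $12+26$. ∎

### 3.6 Putting the Pieces Together

**Theorem 10.** Let $\mathcal Q$ have a static mechanism with error function $\alpha$. For $0<\varepsilon\le1$, $0\le\delta<1$ and $0<\beta\le1/2$, put
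$$\ell_t=\log_2(N_t+2),\qquad \Gamma_t=\frac C\varepsilon\left(\ell_t^2\ln\frac{N_t+2}\beta+\ln\frac{2t}\beta\right).$$

**(a)** There is an $(\varepsilon,\delta)$-DP mechanism for infinite fully-dynamic streams whose error at each time $t$ is, with probability at least $1-\beta$, at most
$$200\,\alpha\!\left(\frac{\varepsilon}{C\ell_t^2},\ \frac{\delta}{C\ell_t^2},\ \frac{\beta}{C\ell_t^2},\ 2n_t+\Gamma_t\right)+\frac C\varepsilon\ln\frac{2t}\beta.$$

**(b)** With the third argument replaced by $\beta/(C(N_t+2)^4)$, the bound can be achieved at all times simultaneously with probability at least $1-\beta$.

**(c)** For $\rho=\varepsilon^2/2$, both statements hold under $\rho$-zCDP, with $\alpha$ the error of a static $\rho/(C\ell_t^3)$-zCDP mechanism.

*Proof.* (a) Privacy is Lemma 8. Condition on boundaries satisfying Lemma 3 and on a good control transcript. The open segment contributes error at most $3\theta_t$. If a segment has closed, let $r$ be the latest round and $L$ its epoch. Then $L\le2\log_2(4N_t)$ and $|B_r|\le n_t+3\theta_t$.

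By Lemma 5, the answer (4) uses at most $2L(L+1)+1\le4L^2$ calls. All of them meet their error bounds with probability at least $1-\beta/4$.

Let $s^*$ be the smallest candidate that is at least $\tilde n_r$. It lies in the group of $s(r)$, and $s^*\le2|B_r|+2\Delta_L$. By Lemma 9 and (2), the error with respect to $B_r$ is at most
$$50\sum_{\text{caps }s\le s(r)}\alpha_L(s)\le200\,\alpha_L(s^*).$$
The monotonicity of $\alpha$ gives the claim.

(b) Use $\beta_L=\beta4^{-L}/16$ instead. Epoch $L$ makes at most $4\cdot2^L$ calls, so all calls in all epochs succeed with probability at least $1-\beta/4$. Finally, $4^L\le(4N_t)^4$.

(c) Leave the boundaries and the control noise unchanged. Together they are $(49\varepsilon/64)$-DP, hence $0.6\rho$-zCDP. Run $\mathcal M$ with $\rho_L=\rho/(64L^3)$, and define the caps from its error function.

The squared weights along a thread sum to at most $8L^3$, and $\sum_L(L+1)/L^3\le1$. The calls therefore cost at most $9\rho/64$. The accuracy proof is unchanged. ∎

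For arbitrary queries on datasets of size $n$, Fitzsimons [4] achieves expected error $O\big(\sqrt{n\log(2|\mathcal X|)\log(2|\mathcal Q|)/\varepsilon}\big)$ under pure DP. We make this a black box by truncating to $n$ items in a fixed order and padding with a dummy item. Neighbors then differ by at most one replacement. Markov's inequality, Lemma 2 and Theorem 10(b) give the following.

**Corollary 11.** For finite $\mathcal X$ and $\mathcal Q$, there is an $\varepsilon$-DP fully-dynamic mechanism that, with probability at least $1-\beta$, has at all times $t$ error
$$O\!\left(\ell_t\sqrt{\frac{(n_t+\Gamma_t)\log(2|\mathcal X|)\log(2|\mathcal Q|)}{\varepsilon}}+\Gamma_t\right).$$

## 4 A Matching Lower Bound

### 4.1 The Query Class

Fix $H\in\{\pm1\}^{d\times d}$ such that, for every $r\le d$,
$$\text{each }r\times r\text{ submatrix has operator norm at most }C_0\sqrt{r\ln(ed/r)}.\tag{5}$$
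Such a matrix exists for an absolute constant $C_0$. Indeed, a random $r\times r$ sign matrix has norm $O(\sqrt r+z)$ with probability at least $1-2e^{-z^2}$ [17, Theorem 4.4.5]. Take $z^2=4r\ln(ed/r)$ and a union bound over all submatrices.

The class $\mathcal Q_d$ on the domain $[d]$ consists of the queries $f_i^\pm(x)=\mathbf 1[H_{ix}=\pm1]$. Their differences give $Hh$, where $h$ is the histogram of the dataset. Appendix A shows that, for datasets of every size, $\mathcal Q_d$ has static $\varepsilon$-DP error
$$O\big((\sqrt d+\ln(1/\beta))/\varepsilon\big).\tag{6}$$

### 4.2 Locating a Jump

We show that accurate answers reveal when $k$ extra copies of an item were inserted. The four-way tree, the comparison of alternate children and the telescoping argument come from [11, 12], and the randomized decoder goes back to [13]. Our addition is a test that combines $d$ clipped coordinates and gains a factor $\sqrt d$.

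Let $S$ be a set of $4^m$ times, arranged in order as the leaves of a complete 4-ary tree. Let $H_x$ be column $x$ of $H$. Put $\kappa=k\sqrt d/(12C_0)$, and assume $d$ is large enough that $\kappa\ge2k$.

Given vectors $Y_t\in\mathbb R^d$ for $t\in S$ and a node $v$ with children $v_1,\dots,v_4$, define coordinatewise
$$g_v(Y)=\max_{t\in v_3}Y_t-\max_{t\in v_1}Y_t.$$
Call $v$ *positive* if $\langle H_x,\operatorname{clip}(g_v(Y))\rangle>kd/4$, where each coordinate is clipped to $[-\kappa,\kappa]$.

Walk down from the root, choosing among the children with probabilities $(\frac14,\frac38,\frac14,\frac18)$ at positive nodes and $(\frac14,\frac18,\frac14,\frac38)$ at the others. Let $\pi_{Y,x}$ be the resulting distribution on $S$.

**Lemma 12.** Fix vectors $Z_t$ with $\|Z_t\|_\infty\le A\le m\kappa/256$ for all $t\in S$. Choose $u\in S$ and $x\in[d]$ uniformly and independently, and let $Y_t=Z_t+k\mathbf 1[t\ge u]H_x$. Then
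$$\Pr\big[\pi_{Y,x}(u)\ge e^{m/50}4^{-m}\big]\ge1/10.$$

*Proof.* In coordinate $i$, the maximum of $Z$ over $v$ exceeds the average of the four child maxima by at least $|g_v(Z)_i|/4$. Telescope this along a uniformly random root-to-leaf path. For a uniform node $v$ at a uniform internal depth, we get
$$\mathbb E\,\|g_v(Z)\|_1/d\le8A/m\le\kappa/32.$$

Call $(v,x)$ *reliable* if both of the following hold:

- At least half of the coordinates of $g_v(Z)$ have magnitude at most $\kappa/2$.
- $|\langle H_x,\operatorname{clip}(g_v(Z))\rangle|<kd/4$.

The first condition fails with probability at most $1/8$, by Markov's inequality. By (5) with $r=d$, the inner product has mean square at most $C_0^2d\kappa^2=(kd/12)^2$ over $x$. The second condition thus fails with probability at most $1/9$. So $(v,x)$ is reliable with probability at least $3/4$.

Suppose $(v,x)$ is reliable. If $u\in v_4$, then $g_v(Y)=g_v(Z)$, and $v$ is not positive. If $u\in v_2$, then $g_v(Y)=g_v(Z)+kH_x$. No term of the inner product decreases and at least half of them increase by $k$, so $v$ is positive.

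The quantity $4^m\pi_{Y,x}(u)$ is a product of $m$ factors, one for each ancestor $v$ of $u$. The factor is $1$ if $u\in v_1\cup v_3$. Otherwise it is at least $1/2$, and it is $3/2$ when $(v,x)$ is reliable. Given $(v,x)$, the child containing $u$ is uniform. Therefore
$$\mathbb E\ln\big(4^m\pi_{Y,x}(u)\big)\ge\frac m2\left(\frac34\ln\frac32-\frac14\ln2\right)>0.065m.$$
The logarithm never exceeds $0.41m$, so it is at least $0.02m$ with probability at least $0.045/0.39>1/10$. ∎

### 4.3 Hiding the Jump in a Stream

**Theorem 13.** Let $m$ and $d$ be sufficiently large, $T=2\cdot4^m$, $0<\varepsilon\le1$ and $\delta\le\varepsilon/T$. There is a family of streams of length $O(Tdm^{5/2}/\varepsilon)$, with datasets of size $O(dm^{5/2}/\varepsilon)$, for which the following holds. Suppose that on every stream of the family, an $(\varepsilon,\delta)$-DP mechanism for $\mathcal Q_d$ has error at most $a$ with probability at least $2/3$, either

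1. at all times simultaneously, or
2. at each time separately, where $d\ge T^2$.

Then $a=\Omega(\sqrt d\,m^2/\varepsilon)$. The same statement holds for $(\varepsilon^2/2)$-zCDP mechanisms with $a=\Omega(\sqrt d\,m^{3/2}/\varepsilon)$.

*Proof.* Take $k=\lfloor m/(200\varepsilon)\rfloor$, or $k=\lfloor\sqrt m/(20\varepsilon)\rfloor$ for zCDP.

**The background.** Let $\psi(i)$ be proportional to $\max\{0,\min(i,2w-i)\}$ on the integers, with $\|\psi\|_2=1$. The squares of the unnormalized values sum to at least $2w^3/3$, so $\|\psi-\psi(\cdot-1)\|_2\le\sqrt3/w$. Hence $\|\psi-\psi(\cdot-k)\|_2\le\sqrt3k/w$.

For each dyadic interval $I\subseteq[T]$ and item $x$, draw $\xi_{I,x}$ independently with probabilities $\psi^2$. Define a table of histograms by
$$h_t(x)=\sum_{I\ni t}\xi_{I,x},\qquad h_0=0.$$

For $u\in[T]$ and $x\in[d]$, let $h'$ be obtained by adding $k$ to $h_t(x)$ for all $t\ge u$. This amounts to shifting at most $2m+2$ of the variables $\xi_{I,x}$ by $k$. By subadditivity of squared Hellinger distance, the laws of $h$ and $h'$ have total variation distance at most $k\sqrt{3(2m+2)}/w$.

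Choose an integer $w=\Theta(k\sqrt m)$ that makes this at most $1/160$. All entries of $h$ and $h'$ are at most $G=2w(2m+2)+k=O(km^{3/2})$.

**The streams.** Encode any table with entries in $\{0,\dots,G\}$ as follows. For each $t$ and then each $x$, use $2G$ steps, of which the first $G+h_t(x)-h_{t-1}(x)$ insert $x$ and the rest are idle. Follow them by $G$ deletions of $x$.

At *checkpoint $t$*, when all items have been processed for $t$, the histogram is $h_t$. The stream has length $3GdT$, and its datasets have size at most $(d+1)G$. The streams of $h$ and $h'$ are connected by $k$ neighboring steps.

**Selecting accurate checkpoints.** We extend the mechanism so that it also outputs a set $S$ of $T/2$ checkpoints. In case 1, take the first half.

In case 2, add $\operatorname{Lap}(T/\varepsilon)$ to the true error at each checkpoint, and take the half with the smallest noisy errors. This costs a further $\varepsilon$. By Markov's inequality, with probability at least $1/3$, at least half of the checkpoints have error at most $a$. With probability at least $11/12$, all added noises have magnitude at most $T\ln(12T)/\varepsilon=O(\sqrt d\,m/\varepsilon)$.

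In both cases, the extended mechanism is $(2\varepsilon,\delta)$-DP, or $\varepsilon^2$-zCDP. On every table, with probability at least $1/4$, its estimates $\hat y_t$ of $Hh_t$ have error at most
$$A=2a+O(\sqrt d\,m/\varepsilon)$$
throughout $S$.

**Two experiments.** Suppose $A\le m\kappa/256$. Draw $h$, a uniform $u\in[T]$ and a uniform $x\in[d]$ independently. Run the extended mechanism on either $h$ or $h'$, and in both experiments set $Y_t=\hat y_t-Hh_t$. Let $E$ be the event that $u\in S$ and $\pi_{Y,x}(u)\ge e^{m/50}4^{-m}$.

On input $h$, the time $u$ is independent of $(S,Y,x)$. Hence $E$ has probability $p\le e^{-m/50}$.

On input $h'$, we have $Y_t=Z_t+k\mathbf 1[t\ge u]H_x$, where $Z_t=\hat y_t-Hh'_t$. The pair $(S,Z)$ is generated from $h'$ alone. The law of $(u,x,h')$ is within total variation distance $1/160$ of a law under which the table is independent of $(u,x)$. By Lemma 12, $E$ has probability
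$$p'\ge\frac14\cdot\frac12\cdot\frac1{10}-\frac1{160}=\frac1{160}.$$

On the other hand, group privacy gives
$$p'\le e^{2k\varepsilon}(p+k\delta)\le e^{m/100}\big(e^{-m/50}+m/T\big).$$
Under zCDP, the Rényi divergence of order $2$ is at most $2k^2\varepsilon^2\le m/200$, and Cauchy–Schwarz gives $(p')^2\le e^{m/200}p$. Either bound is a contradiction for large $m$. Thus $A>m\kappa/256=\Omega(mk\sqrt d)$, which gives the stated bounds on $a$. ∎

Take constant $\varepsilon$ and $d=T^2$, so that $\ell=\Theta(m)$. By (6), a general bound $K\cdot\alpha(\varepsilon/K')+\operatorname{polylog}$ would give error $O(KK'\sqrt d/\varepsilon)$ on these streams. Theorem 13 forces $KK'=\Omega(\ell^2)$, or $\Omega(\ell^{3/2})$ under zCDP. Both match Theorem 10.

Case 1 also allows $d$ to be a fixed power of $m$. The datasets then have size $n=\operatorname{polylog}N$, yet the error is $\Omega(\ell^{3/4}\sqrt{n/\varepsilon})$. So in Theorem 10(b), $\log N_t$ cannot be replaced by a power of $\log n_t$.

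## A A Static Mechanism for the Hard Query Class

Independent Laplace noise on the histogram would lose a factor $\sqrt{\log d}$ in (6). We remove this factor by adding convex penalties to the log-density of the noise. The counting step follows Spencer's partial coloring method [18]. We also use Prékopa's theorem that marginals of log-concave functions are log-concave [19].

**Lemma 14.** If $H$ satisfies (5), there is a density on $\mathbb R^d$ whose logarithm is $\frac32$-Lipschitz in $\ell_1$, and under which $\|Hy\|_\infty=O(\sqrt d)$ with probability at least $3/4$.

*Proof.* Let $U=H/\sqrt d$. For a large constant $C_1$, define the symmetric convex set
$$\Lambda=\Big\{y:\ \sum_{x\in I}|y_x|\le C_1|I|\ln\frac{ed}{|I|}\ \text{ for all nonempty }I\subseteq[d]\Big\}.$$
For $y\in\Lambda$, the $i$-th largest magnitude is at most $C_1\ln(ed/i)$. The $r$ largest coordinates thus have Euclidean norm $O(\sqrt r\ln(ed/r))$. In particular, $\|Uy\|_2\le C_2\sqrt d$ for an integer constant $C_2$.

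Let $j_0\ge3$ be a constant to be chosen, and let $J=\lfloor\log_2d\rfloor$. For $j\ge j_0$, put
$$k_j=d2^{-j},\qquad\sigma_{j_0}=C_22^{j_0/2},\qquad\sigma_{j+1}=\sigma_j+j^{-2}.$$
Let $K_j=\{y\in\Lambda:\|Uy\|_\infty\le\sigma_j\}$. Use the density proportional to $e^{-W}$, where
$$W(y)=\|y\|_1+\sum_{j=j_0}^Jj^{-2}\operatorname{dist}_1(y,K_j).$$
The sum is $\frac12$-Lipschitz in $\ell_1$, so $W$ is $\frac32$-Lipschitz.

**The sample lies in $\Lambda$.** Fix $I$ and condition on the coordinates outside it. The Lipschitz bound on the sum gives
$$\mathbb E\exp\Big(\frac14\sum_{x\in I}|y_x|\Big)\le\left(\frac{\int e^{-|z|/4}\,dz}{\int e^{-3|z|/2}\,dz}\right)^{|I|}=6^{|I|}.$$
By Markov's inequality and a union bound over $I$, $\Pr[y\notin\Lambda]\le1/8$ for large $C_1$.

Let $E_j$ be the set of $y\in\Lambda$ for which at most $k_j$ coordinates of $Uy$ exceed $\sigma_j$ in magnitude. The bound on $\|Uy\|_2$ gives $E_{j_0}=\Lambda$. We show that $\Pr[E_j\setminus E_{j+1}]\le e^{-j}$ for $j_0\le j\le J$.

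**Points of $E_j$ are usually close to $K_j$.** For $y\in E_j$, round the large coordinates of $Uy$ toward zero and set the others to zero. This gives an integer vector $\xi$ with $\|Uy-\xi\|_\infty\le\sigma_j$, at most $k_j$ nonzero entries, and $\|\xi\|_1\le C_2d$. Counting signs, supports and magnitudes, the number of such vectors is at most
$$(2\cdot e2^j\cdot eC_22^j)^{k_j}\le e^{C_3jk_j},$$
where $C_3$ does not depend on $j_0$.

Let $\mu$ be the measure on $\Lambda$ with density $\exp(-W+j^{-2}\operatorname{dist}_1(\cdot,K_j))$. This density is even and log-concave. By Prékopa's theorem, so is the function $\xi\mapsto\mu\{y:\|Uy-\xi\|_\infty\le\sigma_j\}$, which is therefore largest at $0$. It follows that
$$\mu(E_j)\le e^{C_3jk_j}\mu(K_j)\le e^{C_3jk_j}\int e^{-W}.$$
With $r=\lceil(C_3+1)j^3k_j\rceil$, we obtain
$$\Pr[y\in E_j,\ \operatorname{dist}_1(y,K_j)>r]\le e^{C_3jk_j-r/j^2}\le e^{-j}.$$

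**Points of $\Lambda$ close to $K_j$ lie in $E_{j+1}$.** For large $j_0$ we have $r\le d$. Suppose $y\in\Lambda$ and $y=y_0+v$, with $y_0\in K_j$ and $\|v\|_1\le r$. Then $v\in2\Lambda$.

Split $v$ into blocks of $r$ coordinates in decreasing order of magnitude. The first block has Euclidean norm $O(j\sqrt r)$. The norms of the other blocks sum to at most $\|v\|_1/\sqrt r\le\sqrt r$. By (5), for any set $I$ of at most $r$ rows,
$$\|(Uv)_I\|_2=O\big(\sqrt{rj/d}\cdot j\sqrt r\big)=O\big(j^{9/2}2^{-j/2}\sqrt{k_j}\big).$$

If $y\notin E_{j+1}$, some $\lfloor k_j/2\rfloor+1\le r$ coordinates of $Uv$ exceed $j^{-2}$ in magnitude. Their norm is above $j^{-2}\sqrt{k_j/2}$, which contradicts the last bound once $j_0$ is a large enough constant.

**Conclusion.** The total failure probability is at most $1/8+\sum_{j\ge3}e^{-j}<1/4$. Otherwise, $y\in E_j$ for $j=\max(j_0,J+1)$. Since $k_j<1$, this means $\|Uy\|_\infty\le\sigma_{j_0}+1/2$. ∎

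To obtain (6), draw $y$ from this density. Publish $h+3y/\varepsilon$ and $|D|+\operatorname{Lap}(2/\varepsilon)$, each of which is $(\varepsilon/2)$-DP. Since $f_i^\pm(D)=(|D|\pm(Hh)_i)/2$, the error is $O(\sqrt d/\varepsilon)$ with probability at least $1/2$. Lemma 2 then gives (6).
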